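# On User-Level Timing Privacy: A Collapse to Local Privacy and Tight Runtime Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study user-level differential privacy (DP) against an adversary who sees both the output and the runtime of a program (JOT-DP). Ghazi and Ratliff proved that when user contributions are unbounded, JOT-DP programs cannot accurately answer queries of unbounded range. They recovered approximate JOT-DP on γ-balanced datasets, where no user holds more than a γ-fraction of the records, but did not bound the cost in time.

We strengthen their impossibility theorem so that it covers every task. With unbounded contributions, every $(\varepsilon,\delta)$-JOT-DP program is an $(\varepsilon,\delta)$-*local* randomizer of the entire dataset: its behavior on every input is indistinguishable from one fixed distribution. On any finite set of datasets, this is the only constraint that timing privacy adds to DP.

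We then show that on balanced datasets the impossibility turns into a lower bound on time. For a task with $d$ output bits that pure DP solves in linear time, the optimal JOT-DP runtime on $n$ records is
$$n\cdot\min\{2^d,1/\delta\}^{\ln(1/(1-\gamma))/\varepsilon},$$
up to an arbitrarily small relative error in the exponent. In particular, pure JOT-DP can require time $2^{\Omega(n)}$. The matching upper bound comes from a compiler that handles every computable finite contribution cap and does not increase $\delta$. Finally, sorting the input by user removes the exponential cost on balanced datasets, but does not remove the impossibility for unbounded contributions.

## 1 Introduction

User-level differential privacy [DMNS06] hides the presence of a person together with all of that person's records. Deployed programs also reveal how long they run, and this can defeat the guarantee given for the output [HPN11, JMRO22]. The following definition accounts for both observations. For distributions $\mu,\nu$, write $\mu\approx_{\varepsilon,\delta}\nu$ if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$.

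**Definition 1.1** (Joint Output/Timing Privacy [BDDNT23, RV24])**.** Let $Z_x$ be the joint distribution of the output and the runtime of a program $P$ on input $x$. Then $P$ is $(\varepsilon,\delta)$-*JOT-DP* on a domain if $Z_x\approx_{\varepsilon,\delta}Z_{x'}$ for all adjacent $x,x'$ in that domain. The case $\delta=0$ is called *pure*.

For record-level adjacency, Ben Dov, David, Naor, and Tzalik [BDDNT23] and Ratliff and Vadhan [RV24, RV25] give general conversions to JOT-DP. The conversion of [RV25] is efficient and pure, and changes the output distribution by only an inverse polynomial. It truncates the input to a prefix, an operation that does not preserve user-level adjacency [GR26, Lemma A.9].

The closest work to ours is that of Ghazi and Ratliff [GR26], who introduced the user-level problem. They give compilers to approximate JOT-DP for bounded contributions, for γ-balanced datasets, and for sorted inputs with a loose contribution bound. For unbounded contributions, their Theorem 4.1 shows that a query of unbounded range suffers arbitrarily large error with probability above $\beta$, for every $\beta<1-(1+e^\varepsilon)\delta$. To our knowledge, these are the strongest prior results in this setting.

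### 1.1 Motivating Examples

Two examples show what those results leave open.

**One Election.** Each user casts a vote, and we want to announce the winner. An output-private program is almost always right once the margin is large. The impossibility theorem of [GR26] is vacuous here, because the answer has only two possible values. Moreover, a constant number of sampled records suffices to call a landslide, so runtime may not seem to be an obstacle. Nevertheless, we show that with unbounded contributions every pure $\varepsilon$-JOT-DP program miscalls some *unanimous* election with probability at least $e^{-\varepsilon}/2$, however many users vote.

**Many Elections on Balanced Data.** Now hold 100 elections, allow a constant average error in the margins, and require privacy only on datasets where no user holds more than half of the records. By [GR26], timing privacy is feasible here. However, for $\varepsilon=0.1$ and $\delta=10^{-9}$, we show that every such program needs more than $2^{158}n$ steps on some datasets of $n$ users with one record each.

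### 1.2 Contributions

We describe contribution regimes by a nondecreasing *cap* $g$. A user may hold up to $g(r)$ records when the other users together hold $r$. Constant caps give bounded contributions, linear caps give balanced datasets, and $g\equiv\infty$ gives the unrestricted domain. Let $R_k(n)$ be the largest length reachable from length $n$ by adding $k$ users.

| Per-user contributions | Result of [GR26] | Our result | Reference |
|---|---|---|---|
| Finite cap | Compilers for constant and linear caps, with $\delta'>\delta$ | Compiler for all computable caps, allowing $\delta'=\delta$ | Theorem 3.1 |
| Unbounded | Queries of unbounded range fail, for $\beta<1-(1+e^\varepsilon)\delta$ | All programs are local randomizers; converse on finite sets; optimal range $\beta<1-\delta$ | Theorems 4.1, 4.3, Corollary 4.4 |
| γ-balanced | Feasible, with no runtime bound | Optimal runtime exponent; $2^{\Theta(n)}$ time for pure privacy | Theorem 4.8, Corollary 4.9 |
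| Sorted by user | Feasible given a public bound | Impossible without a cap; exponential speedup on balanced data | Theorem 5.1, Proposition 5.2 |

*Table 1: Comparison with prior results.*

**Theorem 1.2** (Informal Restatement of Theorem 3.1)**.** Under a computable finite cap, every $(\varepsilon,\delta)$-DP program with range $\mathcal Y$ and a known worst-case runtime can be made $(\varepsilon',\delta')$-JOT-DP, for any $\varepsilon'>\varepsilon$ and $\delta'\ge\delta$, with an arbitrarily small change in its output distribution. Its runtime becomes that of an input of length $R_k(n)$, where $k\approx\ln\min\{|\mathcal Y|,1/\delta'\}/(\varepsilon'-\varepsilon)$.

Our two main results show that this compiler reaches the limits of what is possible. The first concerns infinite caps.

**Theorem 1.3** (Informal Restatement of Theorems 4.1 and 4.3)**.** If $P$ is $(\varepsilon,\delta)$-JOT-DP with unbounded contributions, then there is a single distribution $\mu$ with $Z_x\approx_{\varepsilon,\delta}\mu$ for every dataset $x$. Conversely, a DP mechanism on finitely many datasets that has such a reference distribution extends to a JOT-DP program with the same parameters.

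The existence of $\mu$ is the *removal local DP* condition of Erlingsson et al. [EFM+20], with the whole dataset playing the part of one respondent. Thus the whole population can influence the result no more than one user is allowed to. The second main result concerns finite caps.

**Theorem 1.4** (Informal Restatement of Theorem 4.8)**.** Under a finite cap that is fast to evaluate, the optimal $(\varepsilon,\delta)$-JOT-DP runtime for calling $d$ elections with large constant average error is $R_k(n)$, up to constant factors, where $k=(1\pm\xi)\ln\min\{2^d,1/\delta\}/\varepsilon$ and $\xi>0$ is arbitrarily small.

**Techniques and earlier ideas.** Hiding a dataset among the records of a heavy user is the idea of [GR26]. They compare the result with the empty dataset, which costs a second application of privacy. We instead pass to a limit, which loses nothing.

For finite caps, we add a chain of ever heavier users and show that a fast program sees only a random sample of the original records. We then apply group privacy in the style of a packing argument [HT10]. A radius of order $\varepsilon^{-1}\log\min\{|\mathcal Y|,1/\delta\}$ is familiar from such arguments, for example in the bounds of Linder, Raskhodnikova, Smith, and Steinke [LRSS25] on calls to a black-box function. Blocki, Fichtenberger, Grigorescu, and Mukherjee [BFGM25] show that output privacy can rule out sublinear time. Neither of these works concerns an observable runtime.

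Our compiler builds on the size buckets of [GR26], the sequential coin flipping of [RV25], and mixing with a uniform output as in Balcer and Vadhan [BV18]. It replaces truncation by a gradual change of the mixing weight.

Section 2 fixes the model, and Section 3 gives the compiler. Section 4 proves the impossibility theorem, its converse, and the runtime bounds. Section 5 treats sorted inputs, and Section 6 discusses consequences and open questions.

## 2 Preliminaries

### 2.1 Computational Model

We use the RAM model of [RV24, GR26]. Cells hold natural numbers. Arithmetic, branching, and drawing a uniform element of $\{0,\dots,n\}$ each take one step. The input length is available in a register, an instruction accesses at most one memory cell, and a program must write the cells of its output. Programs halt with probability one on their domain. Outputs are finite sequences of numbers, so the output space $\mathcal Y$ is countable. We identify a finite $\mathcal Y$ with $\{0,\dots,|\mathcal Y|-1\}$.

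As in [GR26], output and runtime distributions do not depend on the execution environment, which we suppress. Our lower bounds use only environments in which the input starts at a fixed address and all other memory is zero.

A coin with a given rational bias takes $O(1)$ steps. A subroutine known to take at most $\tau$ steps can be *padded*, using a step counter, to take a fixed number $O(\tau)$ of steps.

### 2.2 Datasets and Adjacency

A dataset $x$ is a finite sequence of records $(u,v)$, where $u\in\mathbb N$ is a user identifier and $v$ is a value. We write $\mathcal X$ for the set of all datasets and $c_u(x)$ for the number of records of $u$. Two datasets are *adjacent* if one results from the other by deleting all records of one user. We fix a dummy value $v_0$.

**Definition 2.1** (Contribution Caps)**.** A *cap* is a nondecreasing function $g:\mathbb N\to\mathbb N\cup\{\infty\}$. It is *finite* if it never takes the value $\infty$. Its domain is
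$$\mathcal X_g=\{x\in\mathcal X:\ c_u(x)\le g(|x|-c_u(x))\text{ for all }u\}.$$
For finite $g$, put $R_0(n)=n$ and $R_{k+1}(n)=R_k(n)+g(R_k(n))$.

The cap $g\equiv B$ gives the bounded-contributions domain $\mathcal X_B$. The cap $g(r)=\lfloor\gamma r/(1-\gamma)\rfloor$ gives the γ-balanced domain $\mathcal X_\gamma=\{x:c_u(x)\le\gamma|x|\text{ for all }u\}$.

### 2.3 Timing Privacy

A program is $(\varepsilon,\delta)$-*DP* if its output distributions on adjacent inputs are related by $\approx_{\varepsilon,\delta}$. This relation is preserved by post-processing and by mixtures. Applying it $k$ times gives *group privacy*: if $P$ is $(\varepsilon,\delta)$-JOT-DP and $x,x'$ are joined by a path of $k$ adjacent pairs inside the domain, then
$$Z_x\approx_{k\varepsilon,\delta_k}Z_{x'},\qquad \delta_k=\delta\,(1+e^\varepsilon+\dots+e^{(k-1)\varepsilon}).$$

**Definition 2.2** (Removal Local Privacy [EFM+20])**.** A family of distributions $(M_x)_{x\in F}$ is $(\varepsilon,\delta)$-*local* if there is a distribution $\mu$, called a *reference*, with $M_x\approx_{\varepsilon,\delta}\mu$ for all $x\in F$.

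## 3 Finite Contribution Caps

The compiler first selects a deadline privately. It then runs the original program with a probability that decreases as the input grows, and that reaches zero before the deadline can be missed. In this section we use $1/0=\infty$ and $z^+=\max\{z,0\}$.

**Theorem 3.1.** Let $g$ be a computable finite cap. Let $P$ be $(\varepsilon,\delta)$-DP on $\mathcal X_g$, with range $\mathcal Y$ and a computable nondecreasing worst-case runtime bound $T$. Fix $\varepsilon'>\varepsilon$, $\delta'\in[\delta,1]$, $\beta\in(0,1)$, and $\varepsilon_0\in(0,\varepsilon'-\varepsilon)$. Suppose $\Lambda=\min\{|\mathcal Y|,1/\delta'\}$ is finite. Then there is an $(\varepsilon',\delta')$-JOT-DP program $\widehat P$ on $\mathcal X_g$ whose output is within total variation distance $\beta$ of that of $P$ on every input.

Suppose also that evaluating $g$ takes $O(1)$ steps and evaluating $T(m)$ takes $O(T(m))$ steps. Then on inputs of length $n\ge1$, for every integer $r\ge1$, with probability at least $1-2^{-r}$ the runtime is
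$$O\big(T(R_k(n))+R_k(n)\big),\qquad k=\lceil \varepsilon_0^{-1}\ln\Lambda\rceil+k_0r,$$
where the integer $k_0$ depends only on $\varepsilon'-\varepsilon$, $\varepsilon_0$, and $\beta$.

Finiteness of $\Lambda$ is no restriction. When $\delta=0$, the other hypotheses already force $P$ to have finitely many possible outputs (Lemma A.1, Appendix).

Define thresholds $n_0=0$ and $n_{j+1}=n_j+\max\{1,g(n_j)\}$. The *level* of $x$ is $\ell(x)=\min\{j:|x|\le n_j\}$. If $x'\in\mathcal X_g$ results from adding a user to $x$, and $|x|\le n_j$, then $|x'|\le|x|+g(|x|)\le n_{j+1}$. Hence the levels of adjacent datasets differ by at most one.

**Lemma 3.2.** Let $a>1$ be rational, let $s\in\mathbb N$, and put $\theta=(a-1)/(2a)$. There is a pure $(\ln a)$-DP program on $\mathcal X_g$ whose runtime is a function of its output $J$, and for which
$$\Pr[J<\ell(x)]\le a^{-s},\qquad \Pr[J\ge\ell(x)+s+i]\le(1-\theta)^i\quad(i\in\mathbb N).$$
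If $g$ takes $O(1)$ steps to evaluate, the runtime is $O(J+1)$.

*Proof.* Write $\ell=\ell(x)$. In round $j=0,1,\dots$, stop and output $J=j+s$ with probability
$$p_j=\theta\cdot\max\{a^{-(\ell-j)^+},\,a^{-(j+s)}\}.$$
Round $j$ needs only $\min\{\ell,2j+s\}$. After an initial setup, each round therefore requires two more thresholds, two comparisons with $|x|$, and one more entry in a table of powers of $a$. Padding each round gives the runtime claims.

Let $p_j'$ be the corresponding probabilities at level $\ell+1$. Then $p_j/a\le p'_j\le p_j\le1/2$, and by telescoping,
$$\sum_j(p_j-p_j')\le\theta\sum_{j=0}^{\ell}\big(a^{-(\ell-j)}-a^{-(\ell+1-j)}\big)\le\theta.$$
It follows that
$$1\le\prod_{i<j}\frac{1-p_i'}{1-p_i}\le e^{2\theta}=e^{1-1/a}\le a.$$
The probability of stopping in round $j$ is $p_j\prod_{i<j}(1-p_i)$. Between the two levels it changes by a factor in $[1/a,a]$, which proves privacy.

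Finally,
$$\Pr[J<\ell]\le\theta\sum_{0\le j<\ell-s}\big(a^{-(\ell-j)}+a^{-(j+s)}\big)\le\frac{2\theta a^{-s}}{1-1/a}=a^{-s}.$$
The upper tail holds because $p_j=\theta$ for all $j\ge\ell$. □

*Proof of Theorem 3.1.* Choose rationals $a>1$ and $b\ge e^{\varepsilon_0}$ with $ab\le e^{\varepsilon'-\varepsilon}$. Choose $s\in\mathbb N$ with $a^{-s},b^{-s}\le\beta/2$. Put
$$K=s+\Big\lceil\log_b\frac{b\Lambda}{b-1}\Big\rceil,\qquad w_i=\frac{b^{s-i}}{1+b^{s-i}}\quad(0\le i\le K),\qquad w_{K+1}=0.$$
Let $\nu$ be uniform on $\mathcal Y$ if $\Lambda=|\mathcal Y|$, and a point mass otherwise.

**Program 1** The compiled program $\widehat P$

```
1. Draw J as in Lemma 3.2.
2. Compute i = min{ (ℓ(x) − J)^+ , K + 1 }.
3. With probability w_i set y = P(x). Otherwise draw y from ν.
4. Pad steps 2 and 3 to a runtime depending only on J. Return y.
```

Step 2 uses only the thresholds up to $n_{J+K+1}$. Step 3 calls $P$ only if $|x|\le n_{J+K}$. So the padding is possible, and the total runtime is a function of $J$. It suffices to show that the pair $(J,y)$ is $(\varepsilon',\delta')$-DP.

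Fix $J$, and let $M_x$ be the conditional distribution of $y$. Let adjacent $x,x'$ give indices $i,i'$ in step 2, so that $|i-i'|\le1$. We claim that $M_x\approx_{\varepsilon+\ln b,\,\delta'}M_{x'}$.

- If $i=i'=K+1$, both distributions equal $\nu$.
- If $i,i'\le K$, then $w_i\le bw_{i'}$ and $1-w_i\le b(1-w_{i'})$. Privacy of $P$ gives $M_x(E)\le be^\varepsilon M_{x'}(E)+\delta$, and the reverse inequality is symmetric.
- Otherwise, say $i=K$ and $i'=K+1$, so that $M_{x'}=\nu$. We have $w_K\le b^{s-K}\le(b-1)/(b\Lambda)$ and $1/(1-w_K)=1+b^{s-K}\le b$. Hence $\nu(E)\le bM_x(E)$. In the other direction, $M_x(E)\le\nu(E)+w_K$. If $\Lambda=|\mathcal Y|$, then $w_K\le(b-1)\nu(E)$ for every nonempty $E$. If not, then $w_K\le\delta'$.

This proves the claim. Now average over $J$. The probability of each value of $J$ changes by a factor at most $a$, so $(J,y)$ is $(\varepsilon+\ln ab,\delta')$-DP.

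For utility, $J\ge\ell(x)$ except with probability $\beta/2$. In that case $P(x)$ is returned except with probability $1-w_0\le\beta/2$.

For the runtime, a dataset in $\mathcal X_g$ of length $n\ge1$ satisfies $g(n)\ge1$ and $n_{\ell-1}<n\le n_\ell$, where $\ell$ is its level. Thus $n_\ell\le R_1(n)$, and by induction $n_{\ell+j}\le R_{j+1}(n)$. With probability at least $1-2^{-r}$ we have $J<\ell+s+r\lceil1/\theta\rceil$. Then $n_{J+K}\le R_k(n)$ for every $k\ge K+s+r\lceil1/\theta\rceil$. The runtime is $O(T(n_{J+K})+J+K)$, and $J+K\le n_{J+K}$, which gives the stated bound. □

## 4 The Unbounded Contributions Setting

Once the cap becomes infinite, any two sufficiently long datasets are protected as if they had a common neighbor.

**Theorem 4.1** (Collapse to Local Privacy)**.** Let $g$ be a cap with $g(N)=\infty$, and let $P$ be $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_g$. Then there is a distribution $\mu$ on $\mathcal Y\times\mathbb N$ such that
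$$Z_x\approx_{\varepsilon,\delta}\mu\qquad\text{for all }x\in\mathcal X_g\text{ with }|x|\ge N.$$
In particular, if $P$ is $(\varepsilon,\delta)$-JOT-DP on $\mathcal X$, then $(Z_x)_{x\in\mathcal X}$ is $(\varepsilon,\delta)$-local.

The reference is obtained as a limit. When $\delta>0$, some probability mass may escape to infinity, and the next lemma shows that this does no harm.

**Lemma 4.2.** Let $\Omega$ be countable, let $(Z_x)_{x\in F}$ be distributions on $\Omega$, and let $\nu_m:\Omega\to[0,1]$ for $m\ge1$. Suppose that for each $x\in F$ and all large $m$ there is a distribution $\nu_{m,x}\approx_{\varepsilon,\delta}Z_x$, and that $\nu_{m,x}(\omega)-\nu_m(\omega)\to0$ for each $x$ and $\omega$. Then $(Z_x)_{x\in F}$ is $(\varepsilon,\delta)$-local.

*Proof.* Assume $F\neq\emptyset$. By diagonalization, $\nu_m$ converges pointwise along a subsequence to some $\mu_0$. Along this same subsequence, $\nu_{m,x}\to\mu_0$ pointwise for every $x$. So $\mu_0$ has total mass $1-\zeta$ for some $\zeta\ge0$.

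For finite $E$ we have $\nu_{m,x}(E)\to\mu_0(E)$, and hence
$$Z_x(E)\le e^\varepsilon\mu_0(E)+\delta.$$
For cofinite $E$ we have $\nu_{m,x}(E)\to1-\mu_0(\Omega\setminus E)=\mu_0(E)+\zeta$, and hence
$$\mu_0(E)+\zeta\le e^\varepsilon Z_x(E)+\delta.$$
Every set is an increasing union of finite sets and a decreasing intersection of cofinite sets. Both inequalities therefore hold for all $E$. Obtain $\mu$ from $\mu_0$ by adding mass $\zeta$ at any one point. Then $\mu_0(E)\le\mu(E)\le\mu_0(E)+\zeta$, so $\mu$ is a reference. □

*Proof of Theorem 4.1.* Let $z_m$ consist of $m$ copies of the record $(m,v_0)$. Let $\nu_m(y,t)$ be the probability that $P$, run on $z_m$, halts at step $t$ with output $y$. This is defined whether or not $z_m\in\mathcal X_g$.

Fix $x\in\mathcal X_g$ of length $n\ge N$, and let $m$ exceed $n$ and every identifier in $x$. Choose a uniformly random $n$-subset $I\subseteq[m]$. Form $x_I$ from $z_m$ by writing the records of $x$, in order, into the positions $I$. Since $g(n)=\infty$ and $g$ is nondecreasing, $x_I\in\mathcal X_g$. It is adjacent to $x$, so the mixture $\nu_{m,x}=\mathbb E_I[Z_{x_I}]$ satisfies $\nu_{m,x}\approx_{\varepsilon,\delta}Z_x$.

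Run $P$ on $z_m$ and on $x_I$ with the same randomness. The runs agree for $t$ steps unless the first run accesses a position in $I$. It accesses at most $t$ positions in that time, and these are independent of $I$. Therefore
$$|\nu_{m,x}(y,t)-\nu_m(y,t)|\le tn/m\to0,$$
and Lemma 4.2 applies. □

**Which Algorithms Can Be Extended.** A pure DP mechanism on a subset of the domain can always be extended, at twice the privacy cost [BCSZ18]. Ghazi and Ratliff observed that this fails for JOT-DP. On finite subsets we can say exactly when it fails.

**Theorem 4.3.** Let $e^\varepsilon$ and $\delta$ be rational, and let $F\subseteq\mathcal X$ be finite. Let $(M_x)_{x\in F}$ be distributions with rational probabilities on a finite set $\mathcal Y$. The following are equivalent.

1. Some $(\varepsilon,\delta)$-JOT-DP program on $\mathcal X$ has output distribution $M_x$ for every $x\in F$.
2. The family is $(\varepsilon,\delta)$-local, and $M_x\approx_{\varepsilon,\delta}M_{x'}$ for all adjacent $x,x'\in F$.

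*Proof.* Given (1), apply Theorem 4.1, discard the runtime, and map outputs outside $\mathcal Y$ to a fixed element of $\mathcal Y$. This yields (2).

Given (2), the references form a nonempty polytope defined by rational inequalities, so there is a rational reference $\mu$. Membership in $F$ can be tested in a bounded number of steps by checking the length first. Sample from $M_x$ if $x\in F$ and from $\mu$ otherwise, and pad to a constant runtime. Every adjacent pair then satisfies the privacy condition. □

**Corollary 4.4.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP on $\mathcal X$.

(a) For every $\beta<1-\delta$ there are a finite $A\subseteq\mathcal Y$ and a $t\in\mathbb N$ such that, on every dataset, $P$ halts within $t$ steps with output in $A$ with probability greater than $\beta$. Consequently, if $\mathcal Y$ is a metric space and a query $q$ has unbounded diameter on $\mathcal X_B$, then for every $\rho$ there is an $x\in\mathcal X_B$ on which the error exceeds $\rho$ with probability greater than $\beta$.

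(b) For all datasets $x,x'$ and all $A\subseteq\mathcal Y$,
$$\max\{\Pr[P(x)\notin A],\ \Pr[P(x')\in A]\}\ge e^{-\varepsilon}(1/2-\delta).$$

For rational $e^\varepsilon$ and $\delta$, the range of $\beta$ in (a) is optimal, and so is the bound in (b) when $\delta\le1/2$.

*Proof.* Let $\mu$ be the reference from Theorem 4.1. For (a), choose $A$ and $t$ so that the complement of $A\times\{0,\dots,t\}$ has $\mu$-measure below $e^{-\varepsilon}(1-\delta-\beta)$. Its $Z_x$-measure is then below $1-\beta$. For the query, take $x$ with $q(x)$ at distance more than $\rho$ from $A$. For (b), let $\mu'$ be the output marginal of $\mu$. Then
$$1=\mu'(\mathcal Y\setminus A)+\mu'(A)\le e^\varepsilon\big(\Pr[P(x)\notin A]+\Pr[P(x')\in A]\big)+2\delta.$$

For optimality in (a), count the users exactly with probability $\delta$, and otherwise halt at once with output $0$. This program is $(0,\delta)$-JOT-DP. For optimality in (b), take distinct nonadjacent $x,x'$ and put $p=e^{-\varepsilon}(1/2-\delta)$. The distributions $(1-p,p)$ and $(p,1-p)$ have the uniform reference, since $1/2=e^\varepsilon p+\delta$ and $1-p\le e^\varepsilon/2+\delta$. Theorem 4.3 applies. □

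Part (a) contains the impossibility theorem of [GR26] and enlarges its range of $\beta$. Part (b) gives the claim about one election in Section 1.1. Its proof applies equally to long datasets under any cap that takes the value $\infty$. So, among computable caps, a compiler as in Theorem 3.1 exists exactly for the finite ones.

### 4.1 Runtime for Finite Caps and γ-Balanced Datasets

In the *$d$-elections problem*, the value of a record is a pair in $[d]\times\{\pm1\}$, naming an election and a vote. Only the first record of each user counts. Let $S_i(x)$ be the sum of the votes in election $i$. An answer $y\in\{\pm1\}^d$ is *$\alpha$-correct* if
$$L(x,y):=\sum_{i=1}^d\big(-y_iS_i(x)\big)^+\le\alpha d.$$
That is, the margins of the miscalled elections sum to at most $\alpha d$. If we estimate the tallies with average absolute error $\alpha$, the signs of the estimates are $\alpha$-correct. Our lower bound therefore applies to releasing the tallies as well.

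Without timing privacy, the exponential mechanism [MT07] solves the problem in linear time.

**Lemma 4.5.** For rational $a>1$, there is a pure $(\ln a)$-DP program on $\mathcal X$ that runs in worst-case time $O(|x|+d)$ and is $(10/\ln a)$-correct with probability at least $9/10$.

*Proof.* Use a table indexed by identifier. One pass over the input clears the relevant entries, and a second pass finds each user's first record and computes the tallies. Independently for each $i$, output $y_i=1$ with probability $a^{S_i}/(1+a^{S_i})$. Computing the powers takes $O(d+\sum_i|S_i|)$ steps.

One user changes one tally by one, and so changes the probability of each answer by a factor at most $a$. The expected loss in election $i$ is at most $|S_i|a^{-|S_i|}\le1/\ln a$. Markov's inequality finishes the proof. □

The next lemma is the quantitative counterpart of Theorem 4.1, and it applies to every task. It says that a fast program can do little more than an algorithm that sees a $t/R_k(n)$ fraction of the records.

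**Lemma 4.6** (Reduction to Sampling)**.** Let $g$ be a finite cap with $g(n-1)\ge1$, and let $P$ be $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_g$. Let $m=R_k(n)$ and $t\le m$. Let $\sigma$ be a uniformly random sequence of $t$ distinct elements of $[m]$. There is a randomized map $Q$ with the following property.

Let $x$ consist of one record $x_u$ for each user $u\in[n]$, and let $x^\pi$ be a uniformly random reordering of $x$. Then for every $A\subseteq\mathcal Y$,
$$\Pr[P(x^\pi)\text{ outputs an element of }A\text{ within }t\text{ steps}]\le e^{k\varepsilon}\Pr\big[Q\big(\sigma,(x_u)_{u\in\sigma\cap[n]}\big)\in A\big]+\delta_k.$$

*Proof.* For $j=1,\dots,k$, add a user $n+j$ with $g(R_{j-1}(n))$ records of value $v_0$. Let $\hat x$ be a uniformly random ordering of all $m$ records. Deleting the users $n+k,\dots,n+1$ in turn leaves a uniformly random ordering of $x$.

Every dataset on this path lies in $\mathcal X_g$. Indeed, an original user has $1\le g(n-1)$ records, and whenever user $n+j$ is present the other users hold at least $R_{j-1}(n)$ records. By group privacy, the left side of the claim is at most $e^{k\varepsilon}$ times the corresponding probability for $\hat x$, plus $\delta_k$.

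Label the records by $[m]$, giving $x_u$ the label $u$. The map $Q$ simulates $t$ steps of $P$ on an input of length $m$. Whenever $P$ accesses an input position for the first time, $Q$ fills that position with the record whose label comes next in $\sigma$. Records with labels above $n$ do not depend on $x$, so $Q$ has all the information it needs.

In a uniformly random ordering, conditioned on the positions seen so far, a new position holds a uniformly random unseen label. Hence the simulation is distributed exactly as the first $t$ steps of $P(\hat x)$. Let $Q$ return the simulated output, or a fixed answer if the simulation has not halted. □

**Theorem 4.7** (Runtime Lower Bound)**.** Let $\alpha,\varepsilon>0$ and $\eta\in(0,1)$. Let $n=hd$ for an integer $h\ge(1+\alpha/\eta)^2/\eta^2$, and let $g$ be a finite cap with $g(n-1)\ge1$. Let $P$ be $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_g$. Suppose that on every dataset of $n$ users with one record each, $P$ gives an $\alpha$-correct answer within $t$ steps with probability at least $1/2$. Then $t>\eta^2R_k(n)/6$ for every $k\in\mathbb N$ with
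$$e^{k\varepsilon}\le\min\Big\{\frac{2^{(1-11\eta)d}}{8},\ \frac{e^\varepsilon-1}{4\delta}\Big\}.\tag{1}$$

*Proof.* Let $m=R_k(n)$, and suppose $t\le\eta^2m/6$. Assign $h$ of the users in $[n]$ to each election, and choose their votes independently and uniformly. We bound the probability that the map $Q$ of Lemma 4.6 is $\alpha$-correct. We may assume that it always returns an element of $\{\pm1\}^d$.

First we bound the sample size $H=|\sigma\cap[n]|$. Put $j=\lceil\eta^2n\rceil$, which is at least $d$. A given set of $j$ labels lies in $\sigma$ with probability at most $(t/m)^j$. Thus
$$\Pr[H\ge\eta^2n]\le\binom nj\Big(\frac tm\Big)^j\le\Big(\frac{ent}{jm}\Big)^j\le(e/6)^j\le2^{-d}.\tag{2}$$

Now fix $\sigma$ with $H<\eta^2n$. The votes are independent of $\sigma$. Let $s_i$ be the number of sampled voters in election $i$. Write $S_i=V_i+W_i$, where $V_i$ sums the sampled votes and $W_i$ sums the rest. Condition further on the sampled votes and on the coins of $Q$. Then $y$ and all $V_i$ are fixed, while the $W_i$ remain independent and symmetric.

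Put $\lambda=\eta/\alpha$ and $L_i=(-y_iS_i)^+$. If $s_i\le h/2$, then $W_i$ takes each value with probability at most $(h-s_i)^{-1/2}\le\sqrt{2/h}$. In that case
$$\mathbb E\,e^{-\lambda L_i}\le\Pr[y_iW_i\ge-|V_i|]+\sqrt{2/h}\sum_{z\ge1}e^{-\lambda z}\le\frac12+\sqrt{2/h}\,\Big(|V_i|+1+\frac1\lambda\Big)=:f_i.$$
If $s_i>h/2$, use the bound $f_i:=1$ instead. The conditional expectation of $e^{-\lambda L}$ is then at most $\prod_if_i$.

Each $f_i$ depends only on $V_i$, so the $f_i$ are independent given $\sigma$. Also $\mathbb E|V_i|\le\sqrt{s_i}$ and $1+1/\lambda\le\eta\sqrt h$. In both cases, therefore,
$$\mathbb E[f_i\mid\sigma]\le\frac12+\sqrt2\Big(\sqrt{s_i/h}+\eta\Big)\le\frac12\exp\Big(3\sqrt{s_i/h}+3\eta\Big).$$
By Cauchy–Schwarz, $\sum_i\sqrt{s_i/h}\le\sqrt{dH/h}\le\eta d$. Markov's inequality now gives
$$\Pr[L\le\alpha d\mid\sigma]\le e^{\lambda\alpha d}\,\mathbb E[e^{-\lambda L}\mid\sigma]\le2^{-d}e^{7\eta d}\le2^{-(1-11\eta)d}.\tag{3}$$

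By (2) and (3), $Q$ is $\alpha$-correct with probability less than $2\cdot2^{-(1-11\eta)d}$. Apply Lemma 4.6 to each $x$, taking $A$ to be its set of $\alpha$-correct answers, which does not depend on the order of the records. Averaging over the votes and using (1) gives
$$\frac12<2e^{k\varepsilon}\,2^{-(1-11\eta)d}+\frac{\delta e^{k\varepsilon}}{e^\varepsilon-1}\le\frac14+\frac14,$$
a contradiction. □

For the second example of Section 1.1, take $\gamma=1/2$, so that $R_k(n)=2^kn$. With $d=100$ and $\eta=1/20$, condition (1) holds for $k=170$. For large $h$ this gives $t>2^{170}n/2400>2^{158}n$.

The compiler matches this lower bound. Let $t^*$ be the least $t$ for which some $(\varepsilon,\delta)$-JOT-DP program on $\mathcal X_g$ gives an $\alpha$-correct answer within $t$ steps, with probability at least $1/2$, on every $x\in\mathcal X_g$ of length $n$.

**Theorem 4.8** (Optimal Runtime)**.** For every $\varepsilon>0$ and $\xi\in(0,1)$ there is a constant $C$ such that the following holds. Let $\alpha\ge C$, let $n=hd$ for an integer $h\ge C\alpha^2$, and let $\Lambda=\min\{2^d,1/\delta\}\ge C$. Let $g$ be a finite cap that takes $O(1)$ steps to evaluate, with $g(n-1)\ge1$. Then
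$$\Omega\big(R_{k_-}(n)\big)\le t^*\le O\big(R_{k_+}(n)\big),\qquad k_\pm=\Big\lfloor(1\pm\xi)\frac{\ln\Lambda}{\varepsilon}\Big\rfloor.$$
The implied constants do not depend on $n$, $d$, $\alpha$, or $\delta$.

*Proof.* For the lower bound, apply Theorem 4.7 with $\eta=\xi/22$. We have $e^{k_-\varepsilon}\le\Lambda^{1-\xi}$, while the right side of (1) is at least $\min\{\Lambda^{1-\xi/2}/8,\ (e^\varepsilon-1)\Lambda/4\}$. So (1) and the condition on $h$ both hold when $C$ is large.

For the upper bound, let $\varepsilon_0=\varepsilon/(1+\xi/2)$. Choose a rational $a$ with $0<\ln a<\varepsilon-\varepsilon_0$, and take $C\ge10/\ln a$. Compile the program of Lemma 4.5 by Theorem 3.1, with target parameters $(\varepsilon,\delta)$, $\beta=1/10$, and $r=2$. For large $C$ we have $\lceil\varepsilon_0^{-1}\ln\Lambda\rceil+2k_0\le k_+$. Since $d\le n$, the compiled program gives an $\alpha$-correct answer in time $O(R_{k_+}(n))$ with probability at least $1-\frac1{10}-\frac1{10}-\frac14>\frac12$. □

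**Corollary 4.9.** Under the hypotheses of Theorem 4.8, the following hold.

(a) On $\mathcal X_B$ with $B\ge1$, we have $t^*=\Theta(n+B\log\Lambda)$, with constants independent of $B$.

(b) Fix a rational $\gamma\in(0,1)$ and put $\kappa=\ln\frac1{1-\gamma}$. On $\mathcal X_\gamma$, for $n\ge2/\gamma$,
$$\Omega\big(n\,\Lambda^{(1-\xi)\kappa/\varepsilon}\big)\le t^*\le O\big(n\,\Lambda^{(1+\xi)\kappa/\varepsilon}\big).$$
In particular, for constant $\alpha$ and $h$, we have $t^*=2^{\Theta(n)}$ if $\delta=0$, and $t^*=n^{\omega(1)}$ if $\delta=n^{-\omega(1)}$.

*Proof.* In (a), $R_k(n)=n+kB$. In (b), $R_{k+1}(n)=\lfloor e^\kappa R_k(n)\rfloor$. By induction,
$$e^{\kappa k}\Big(n-\frac1{e^\kappa-1}\Big)+\frac1{e^\kappa-1}\le R_k(n)\le e^{\kappa k}n,$$
and $1/(e^\kappa-1)\le1/\gamma\le n/2$. For the last claim, note that $d=\Theta(n)$. □

## 5 Preprocessed Datasets

Theorem 5.2 of [GR26] compiles programs on inputs sorted by user, given a public bound on contributions. It is natural to ask whether sorting alone would suffice. Their impossibility proof does not answer this, and neither does Theorem 4.1, because the datasets they construct are not sorted. The answer is no, since two heavy users can hide all the users between them.

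**Theorem 5.1.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP on the set of all datasets sorted by identifier. Let $F$ be the set of sorted datasets that do not contain user $0$. Then $(Z_x)_{x\in F}$ is $(2\varepsilon,(1+e^\varepsilon)\delta)$-local.

*Proof.* For $p\in[m]$, let $z_p$ consist of $p$ copies of $(0,v_0)$ followed by $3m-p$ copies of $(m,v_0)$. Let $\nu_m$ be the average of $Z_{z_p}$ over $p\in[m]$.

Fix $x\in F$ of length $n$, and let $m$ exceed $n$ and every identifier in $x$. Form $x^{(p)}$ from $z_p$ by writing $x$ into positions $p+1,\dots,p+n$. This dataset is sorted, and deleting users $0$ and $m$ leaves $x$. So the average $\nu_{m,x}$ of the distributions $Z_{x^{(p)}}$ satisfies $\nu_{m,x}\approx_{2\varepsilon,\delta_2}Z_x$.

Fix $t$ and all the randomness of $P$. Each position of $z_p$ holds one of two records, so the first $t$ steps on the inputs $z_p$ form a binary decision tree of depth at most $t$. Over all $p$, fewer than $2^t$ positions are accessed. Each of them lies in $\{p+1,\dots,p+n\}$ for at most $n$ values of $p$. For all other $p$, the runs on $z_p$ and $x^{(p)}$ agree for $t$ steps. Hence
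$$|\nu_{m,x}(y,t)-\nu_m(y,t)|\le2^tn/m\to0,$$
and Lemma 4.2 applies. □

On balanced datasets, by contrast, sorting gives an exponential speedup over Corollary 4.9.

**Proposition 5.2.** Fix $\varepsilon>0$ and a rational $\gamma\in(0,1)$. On sorted γ-balanced datasets, there is a pure $\varepsilon$-JOT-DP program for $d$ elections that gives a $(20/\varepsilon)$-correct answer within $O((n+d)^3)$ steps with probability at least $1/2$, where $n=|x|$.

*Proof.* Let $P$ be the mechanism of Lemma 4.5 with $\varepsilon/2\le\ln a<\varepsilon$. Run Program 1 with $\beta=1/10$ and $\delta'=0$, replacing the level by
$$\ell'(x)=\max\{\ell(x),\ \text{number of users in }x\}.$$
This also changes by at most one between adjacent datasets. The privacy and utility proofs of Section 3 therefore carry over, provided the padding remains possible.

To compute $\min\{\ell'(x),i\}$, return $i$ if $|x|>n_i$. Otherwise compute $\ell(x)$, and walk through at most $i$ user blocks, finding the end of each by binary search. Since $\log n_i=O(i)$, this takes $O(i^2)$ steps. When $\ell'(x)\le i$, the same walk finds every user's first record, so $P$ can be evaluated in $O(i^2+d)$ steps.

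The padded runtime is thus a function of $J$, of order $J^3+(J+K)^2+d$. Finally, $\ell'(x)\le n$, $K=O(d)$, and $J=n+O(1)$ or less with probability at least $3/4$. □

## 6 Discussion

The cost of user-level timing privacy is set by the largest dataset that about $\varepsilon^{-1}\ln\min\{|\mathcal Y|,1/\delta\}$ additional users could create, even if those users never appear. Under an absolute cap, this cost is additive. Under a proportional cap, the additional contributions compound. The overhead is then roughly $\delta^{-\gamma/\varepsilon}$ for small $\gamma$ and large ranges, so it stays constant only when $\gamma=O(\varepsilon/\log(1/\delta))$. With no cap, even a single bit cannot be released with vanishing error.

Two questions remain open. Theorem 4.3 characterizes extendability only on finite sets of datasets, and we have no exact criterion for infinite sets. Also, the exponent in Theorem 3.1 depends on the spare budget $\varepsilon'-\varepsilon$, while the lower bound depends on the total budget. The two agree in Theorem 4.8 because the output mechanism there uses only a small share of the budget. We do not know the optimal exponent when it uses most of it.

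## A Appendix

**Lemma A.1.** A pure DP program on $\mathcal X_g$ with a worst-case runtime bound has finitely many possible outputs.

*Proof.* On a fixed input, the tree of executions has bounded depth and finite branching, so the output distribution has finite support. Under pure DP, adjacent inputs have the same support. It therefore suffices to show that any two nonempty $x,x'\in\mathcal X_g$ are joined by a path in $\mathcal X_g$.

Let $z$ consist of $\max\{|x|,|x'|\}$ new users with one record each. Since $x$ is nonempty, $g(|x|-1)\ge1$. Append the users of $z$ to $x$ one at a time, and then delete the users of $x$ one at a time. Throughout, each remaining user $u$ of $x$ is accompanied by at least $|x|-c_u(x)$ other records, and each user of $z$ by at least $|x|-1$. So this path from $x$ to $z$ stays in $\mathcal X_g$. The same argument joins $x'$ to $z$. □
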